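# Sharp Limits on Improving the Mean Age of Information in Source-Blind Bernoulli/Geometric Queues under a Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akar and Doğan analyzed three source-blind queueing disciplines for a discrete-time status update system with Bernoulli sources and a common geometric service time, and optimized the generation probabilities under a bound on their sum. In this paper, we determine how much the optimized weighted mean Age of Information (AoI) can be reduced by an arbitrary causal discipline. The competitor may use source identities and unlimited storage, but keeps Bernoulli generation and the same budget. We study the three disciplines and a preemptive variant of the single-buffer one, comparing the non-preemptive ones with non-preemptive competitors. For every service parameter and budget, we obtain in closed form the supremum of the improvement factor over the number of sources and their weights. Over all parameters, this supremum is exactly $1+\sqrt2$ for the bufferless disciplines and exactly $2$ for the single-buffer ones. No source-blind discipline has a worst-case factor below $2$, whatever its buffer size. The proofs rest on a per-source lower bound that combines throughput, generation probability and service time.

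## 1 Introduction

In IoT-based monitoring, many sensors often share a transmitter with very little memory. The freshness of their data is measured by the Age of Information (AoI), the time since the generation of the freshest packet received by the monitor [2]. Akar and Doğan [1] model such a system in discrete time. Source $n$, $n=1,\dots,N$, generates a packet at each instant with probability $p_n$, and service times are geometric with parameter $q$. One of the packets generated at an instant is picked uniformly at random, and the others are discarded. The picked packet is handled by one of the first three disciplines below, to which we add a fourth:

- **Non-Preemptive Bufferless (NPB).** The packet enters service if the server is idle and is discarded otherwise.
- **Preemptive Bufferless (PB).** The packet enters service, and any packet it preempts is discarded.
- **Non-Preemptive Single Buffer with Replacement (NPSBR).** The packet overwrites a one-packet waiting room. At every instant, an idle server then takes the waiting packet, if any.
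- **Preemptive Single Buffer with Replacement (PSBR).** This is NPSBR, except that a newly picked packet left in the waiting room immediately trades places with the packet in service.

All four are *source-blind*: they never look at the origin of a packet. In [1], a weighted sum of mean ages is minimized numerically for two sources under the power constraint $\sum_n p_n\le\beta$, and the first three disciplines are compared with one another. That comparison leaves open how much a different discipline could gain. The admission of several simultaneous packets is also left there for future research.

The main contribution of this paper is the exact worst-case gain. Competitors are causal, and they choose their own Bernoulli parameters within the same budget.

1. For every $q$ and $\beta$, we find the supremum of the improvement factor over all $N$ and all weights. Here PB and PSBR face all disciplines, while NPB and NPSBR face all non-preemptive ones. The supremum over $q$ and $\beta$ is $1+\sqrt2$ for NPB and PB, and $2$ for NPSBR and PSBR (Theorem 3).
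2. Against preemptive competitors, the worst-case factor of NPB is still $1+\sqrt2$. That of NPSBR lies in $(9/4,\,1+\sqrt2\,]$, and we do not determine it (Theorem 4).
3. Every source-blind design has worst-case factor at least $2$, even with unlimited storage and simultaneous admissions (Theorem 5). Thus PSBR has the best worst-case guarantee available to a source-blind server.

Section 2 reviews related work. Section 3 gives the model and the mean ages of the four disciplines. The bounds and the matching constructions are in Section 4, and Section 5 evaluates them at the parameters of [1]. Section 6 concludes.

## 2 Related Work on Bounds and Guarantees for AoI

We begin with single-source results. Preemptive last-generated-first-served service is age-optimal for memoryless service times [3], and the benchmark process in our lower bound is the age of that discipline. The reference [4] solves the Bellman equations for a Bernoulli source with a reliable channel and a price per transmission. By duality, this yields the case $q=1$ of our per-source inequality (3). We give a direct counting proof for all $q$. It also produces a service term, which we need in order to obtain sharp factors valid for every $N$. Threshold admission rules like the one in Section 4.2 appear in [4], [5] and [13]. The recent work [6] treats sampling and transmission budgets for one source that generates packets at will.

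Next, we turn to multi-source queues. The mean ages of the continuous-time counterparts of PB and NPSBR are derived and compared in [7]. In discrete time, [1] gives the age distributions in matrix-geometric form, and [8] gives closed forms for the bufferless preemptive queue. Lemma 1 below is of this kind and is included for completeness.

Guarantees against all policies have been obtained for schedulers that keep one buffer per source. The authors of [9] prove a factor $4$ for stationary randomized scheduling with Bernoulli arrivals. The extension to renewal arrivals in [10] also gives $4$ in the Bernoulli case. A factor $3$ is proved for the non-preemptive M/G/1 model in [11], and further constant factors are given in [12]. For many symmetric sources, [13] gives separate arrival and throughput bounds, which are tight in light and heavy traffic, respectively. We are not aware of sharp factors for the disciplines of [1]. As a by-product, our bound reduces the factor $4$ of [9] to its exact value $1+\sqrt2$.

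## 3 Queueing Disciplines and Their Mean Ages

We write $\bar x=1-x$. A $\mathrm{Geom}(x)$ variable takes values in $\{1,2,\dots\}$ and has mean $1/x$. Throughout, $0<q\le1$ and $\beta>0$. A vector $\boldsymbol p\in(0,1]^N$ is *feasible* if $\sum_np_n\le\beta$, so the constraint is inactive when $\beta\ge N$.

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(q)$ variables, independent of the sources. The system starts empty, and the events at instant $k\ge0$ occur in the order used in [1]:

1. The packet in service, if any, is received if and only if $\xi_k=1$.
2. The sources generate packets with time stamp $k$.
3. The discipline decides which packets to keep and which one, if any, to serve until instant $k+1$.

A *discipline* may base its decisions on the entire past and on independent randomization. It may idle, and its storage is unlimited. It is *non-preemptive* if a packet that enters service stays there until it is received. It is *source-blind* if the packets of each instant are presented to it in uniformly random order and their sources are never revealed.

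Let $G^{(n)}_k$ be the largest time stamp received from source $n$ by instant $k$, or $-1$ if there is none. The age is $\Delta^{(n)}_k=k-G^{(n)}_k$. If $R^{(n)}_K$ counts the source-$n$ receptions up to instant $K$, the mean age and the throughput are

$$A_n=\limsup_{K\to\infty}\frac1K\sum_{k=1}^KE\Delta^{(n)}_k,\qquad r_n=\liminf_{K\to\infty}\frac{ER^{(n)}_K}{K}.$$

Every reception needs a success of $\xi$, so $\sum_nr_n\le q$.

For weights $w_n>0$, the cost is $\sum_nw_nA_n$. Its infimum over feasible $\boldsymbol p$ under a discipline $\mathsf Q$ is denoted by $C_{\mathsf Q}$. The infima of $C_{\mathsf Q}$ over all disciplines, all non-preemptive disciplines and all source-blind disciplines are $C^*$, $C^*_{\rm np}$ and $C^*_{\rm sb}$, respectively.

For the four disciplines of Section 1, let $\gamma_n$ be the probability that a source-$n$ packet is picked at a given instant. Define

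$$g=\sum_n\gamma_n=1-\prod_n\bar p_n,\qquad \theta_n=\frac{\gamma_n}{g},\qquad d=1-\bar q\bar g=g+q\bar g=q+g\bar q.$$

For independent $S\sim\mathrm{Geom}(q)$ and $V\sim\mathrm{Geom}(g)$, let

$$m_1(g)=E[S+V-1]=\frac1q+\frac1g-1,\qquad m_2(g)=E\max(S,V)=\frac1q+\frac1g-\frac1d. \tag{1}$$

Both are nonincreasing in $g$ and are at least $\max(1/q,1/g)$. In contrast, the products

$$g\,m_1(g)=1+\frac{g\bar q}{q},\qquad g\,m_2(g)=1+\frac{g^2\bar q}{q(q+g\bar q)} \tag{2}$$

are nondecreasing in $g$.

**Lemma 1.** *Each of the four disciplines has $A_n=m/\theta_n+c$, where $m$ and $c$ are as follows.*

| Discipline | $m$ | $c$ |
|---|---|---|
| NPB | $m_1$ | $\dfrac{\bar q}{q}-\dfrac{\bar q\bar g}{qg\,m_1}$ |
| PB | $m_1$ | $0$ |
| NPSBR | $m_2$ | $\dfrac{\bar q}{q}+\dfrac{\bar q\bar g}{d^2}\Big(g-\dfrac2{m_2}\Big)$ |
| PSBR | $m_2$ | $\dfrac{\bar q\bar g}{d}$ |

*Proof.* The picked packets form a Bernoulli$(g)$ stream. Their sources are i.i.d. with law $\boldsymbol\theta$ and are independent of all timing. Under NPB and NPSBR, the service starts form a renewal process. Its gap is $Z=S+V-1$ for NPB and $Z=\max(S,V)$ for NPSBR, so $EZ=m$.

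*Non-preemptive disciplines.* The gap $X$ between two source-$n$ starts is the sum of a $\mathrm{Geom}(\theta_n)$ number of copies of $Z$. Let $S$ and $S'$ be the service times at these two starts, and let $W$ be the waiting time of the first packet. The ages between the two receptions sum to

$$\tfrac12\big[(X+S')(X+S'-1)-S(S-1)\big]+W(X+S'-S).$$

Here $S'$ is independent of $X$, and $W$ is independent of $(X,S,S')$. By the renewal reward theorem,

$$A_n=\frac{E[X(X-1)]}{2EX}+\frac1q+EW=\frac m{\theta_n}+\frac{\bar q}q+EW-\frac{m^2-m-\operatorname{Var}Z}{2m}.$$

For NPB, we have $W=0$, and the last numerator equals $2\bar q\bar g/(qg)$.

For NPSBR, we have $Z^2=S^2+V^2-\min(S,V)^2$ with $\min(S,V)\sim\mathrm{Geom}(d)$, and the numerator equals $4\bar q\bar g/d^2$. A wait of $\ell\ge1$ occurs exactly when the preceding service lasts more than $\ell$ slots and the last pick is $\ell$ instants before its end. This has probability $g(\bar q\bar g)^\ell$, so $EW=g\bar q\bar g/d^2$.

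*Preemptive disciplines.* Under PB and PSBR, the fate of a packet does not depend on older packets. Hence, for $\ell\le k$, the probability that $\Delta_k^{(n)}\le\ell$ equals the probability that an initially empty system receives a source-$n$ packet by instant $\ell$. Therefore $A_n$ is the mean instant of the first source-$n$ reception.

The occupancy of PB evolves as that of NPB, and the occupancy of PSBR as that of NPSBR. The $j$th reception thus occurs at mean instant $m_1+(j-1)m$. Averaging over $j\sim\mathrm{Geom}(\theta_n)$ gives $A_n=m/\theta_n+m_1-m$, as claimed. ∎

Simultaneous arrivals make $\boldsymbol\theta$ a nonlinear function of $\boldsymbol p$. Nevertheless, every $\boldsymbol\theta$ can be realized within the budget. Put $g_\beta=1-e^{-\beta}$.

**Lemma 2.** *For every positive probability vector $\boldsymbol\theta$, there is a feasible $\boldsymbol p$ with $\gamma_n=g_\beta\theta_n$ for all $n$.*

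*Proof.* We have $\gamma_n=p_nE[1/(1+J_n)]$, where $J_n$ counts the packets generated by the other sources. Thus $\gamma_n$ is continuous, and it is nonincreasing in $p_j$ for $j\ne n$.

Maximize $\sum_np_n$ over the nonempty compact set $\{\boldsymbol p\in[0,1]^N:\gamma_n\le g_\beta\theta_n\text{ for all }n\}$. In this set $g<1$, so every $p_n<1$. If the $n$th constraint were slack at the maximizer, we could increase $p_n$. Hence all constraints are tight. It follows that $p_n>0$ and $\sum_np_n\le-\sum_n\ln\bar p_n=\beta$. ∎

## 4 Limits on Improving the Source-Blind Disciplines

We first bound the ages under an arbitrary discipline and show that the bound is asymptotically attained. We then compare it with Lemma 1. For $z\in[0,1]$, define

$$L_z=\frac{1-z^2}{2q}+\frac z\beta .$$

The maximum over $z$ occurs at $z^*=\min(1,q/\beta)$ and equals

$$L=\begin{cases}\dfrac1\beta,&\beta\le q,\\[2mm] \dfrac1{2q}+\dfrac q{2\beta^2},&\beta\ge q.\end{cases}$$

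### 4.1 Lower Bound for Arbitrary Disciplines

We compare the age of a source with the age it would have on a dedicated server. One reception can keep these two ages close for only a limited expected time, and the limit does not depend on the discipline. This observation gives the following result.

**Theorem 1.** *Consider a feasible $\boldsymbol p$ and a discipline with finite mean ages. Let $z\in[0,1]$ and $\sigma=z\bar q/q$. Then $r_n>0$ for every $n$, and*

$$A_n\ge\frac{1-z^2}{2r_n}+\frac z{p_n}+\sigma. \tag{3}$$

*Consequently,*

$$\sum_n\frac1{A_n-\sigma}\le\frac1{L_z},\qquad \sum_nw_nA_n\ge L_z\Big(\sum_n\sqrt{w_n}\Big)^2+\sigma\sum_nw_n. \tag{4}$$

*For a non-preemptive discipline, (3) and (4) also hold with $\sigma=\bar q/q$.*

*Proof.* In the first two steps, we fix a source and drop its index.

*Step 1: arbitrary disciplines.* Put $M=1/p+\bar q/q$. Let $G^\circ_k$ be the largest $j$ such that the source generated a packet at $j$ and $\xi_i=1$ for some $i\in(j,k]$. Set $G_k^\circ=-1$ if there is no such $j$. Then

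$$H_k=G^\circ_k-G_k\ge0,\qquad \Delta_k=(k-G^\circ_k)+H_k.$$

Looking back from $k$ to the last success, and from there to the preceding generation, shows that $E[k-G_k^\circ]\to\bar q/q+1/p=M$.

For $j\ge0$, let $\tau_j$ be the first $k$ with $G^\circ_k\ge j$. It depends only on the generations at instants $\ge j$ and on the $\xi_i$ with $i>j$. Its mean is $j+(1/p-1)+1/q=j+M$.

Let $I_t$ indicate a reception from the source at instant $t$, and set $I_0=1$. By causality, $I_t$ is independent of $\tau_{t+y}$ for every integer $y\ge0$. If $t$ is the last instant not after $k$ with $I_t=1$, then $G_k\le t-1$. So $H_k\le y$ forces $t\le k<\tau_{t+y}$, and therefore

$$\sum_{k=1}^K\Pr\{H_k\le y\}\le\sum_{t=0}^KE\big[I_t(\tau_{t+y}-t)\big]=(1+ER_K)(y+M).$$

Since $H_k$ is an integer, the resulting bound holds for all real $y\ge0$. For any $h\ge0$, we have $H_k\ge h-\int_0^h\mathbf 1\{H_k\le y\}\,dy$. Averaging over $k$ gives

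$$A\ge M+h-r\Big(hM+\frac{h^2}2\Big).$$

As $A$ is finite and $h$ is arbitrary, $r>0$. If $rM<1$, the choice $h=1/r-M$ gives

$$A\ge\frac1{2r}+\frac{rM^2}2\ge\frac{1-z^2}{2r}+zM.$$

If $rM\ge1$, the choice $h=0$ gives $A\ge M\ge\frac{1-z^2}2M+zM\ge\frac{1-z^2}{2r}+zM$. This proves (3) with $\sigma=z\bar q/q$.

*Step 2: non-preemptive disciplines.* Let $\tilde G_k$ be the largest time stamp among the packets of the source whose service started before instant $k$, or $-1$ if there is none. This describes a fictitious monitor that receives each packet one slot after its service starts. Its reception count differs from $R_K$ by at most one. Step 1 applies to it with $q=1$, with the true $\xi_i$ acting as independent randomization. Its mean age is therefore at least $(1-z^2)/(2r)+z/p$. It remains to show that the time average of $E[\tilde G_k-G_k]$ tends to $\bar q/q$.

The increment $\tilde G_{t+1}-\tilde G_t$ is determined at instant $t$. It is missing from $G_k$, $k>t$, exactly when $\xi_{t+1}=\dots=\xi_k=0$. Hence

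$$\frac1K\sum_{k=1}^KE[\tilde G_k-G_k]=\sum_{i=1}^K\bar q^{\,i}\,\frac{E\tilde G_{K-i+1}+1}{K}. \tag{5}$$

The age grows by at most one per slot, so $\sum_{k=0}^KE\Delta_k\ge(E\Delta_K)^2/2$. Since $A$ is finite, $E\Delta_K=O(\sqrt K)$. Together with $G_K\le\tilde G_K<K$, this gives $E\tilde G_K/K\to1$. By dominated convergence, (5) tends to $\sum_{i\ge1}\bar q^{\,i}=\bar q/q$.

*Step 3: summing over the sources.* Put $a=(1-z^2)/2$. By (3) and the Cauchy–Schwarz inequality,

$$(A_n-\sigma)\Big(\frac{ar_n}{q^2}+\frac{zp_n}{\beta^2}\Big)\ge\Big(\frac aq+\frac z\beta\Big)^2=L_z^2.$$

The second factors on the left sum to at most $L_z$, which proves the first part of (4). The second part follows from

$$\Big(\sum_n\sqrt{w_n}\Big)^2\le\sum_nw_n(A_n-\sigma)\cdot\sum_n\frac1{A_n-\sigma}.\qquad∎$$

### 4.2 A Source-Aware Discipline Attaining the Bound

The construction ignores each source for a fixed time after admitting one of its packets. This time is chosen to keep the total admitted load slightly below the capacity of the server.

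**Theorem 2.** *Fix $q$ and $\beta$, and let all weights equal one. As $N\to\infty$, both $C^*/N^2$ and $C^*_{\rm np}/N^2$ tend to $L$. The limit is achieved with $p_n=\beta/N$.*

*Proof.* The lower bound is (4). For the upper bound, fix $0<\eta<\min(q,\beta)$. Let $p_n=\beta/N$ and $T=\lceil N(1/\eta-1/\beta)\rceil$. After admitting a packet, ignore its source for $T$ instants and then admit its next packet. Serve the admitted packets in order of arrival, without preemption or idling.

The admissions of different sources form independent renewal processes with gap $X=T+\mathrm{Geom}(\beta/N)$ and rate $\lambda=1/EX\le\eta/N$. We make them stationary by letting the discipline simulate their histories before instant $0$.

Let $U_k$ be the time since the last admission of a given source strictly before $k$. The variable $X/N$ converges, with all moments, to $1/\eta-1/\beta$ plus an exponential variable of mean $1/\beta$. Hence

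$$EU_k=\frac{E[X(X+1)]}{2EX}=N\Big(\frac1{2\eta}+\frac\eta{2\beta^2}+o(1)\Big),\qquad EU_k^2=O(N^2). \tag{6}$$

We now show that queueing adds only $o(N)$ to this age. Let $u(i)$ be the probability of an admission $i$ instants after a given admission of the same source. The mean time from any instant to the next admission is at most $T+N/\beta=EX$. By Wald's identity, $\sum_{i=1}^\ell u(i)\le\lambda\ell$.

Let $Y$ count the admissions of one source in $\ell$ consecutive instants. Summing over one index at a time gives

$$E\binom Yj=\sum_{\substack{i_1,\dots,i_j\ge1\\ i_1+\dots+i_j\le\ell}}\lambda\,u(i_2)\cdots u(i_j)\le\lambda^j\binom\ell j.$$

Thus $Ee^{sY}\le\exp\big(\lambda\ell(e^s-1)\big)$ for $s\ge0$.

Let $B_k$ be the least $\ell\ge0$ such that the system is empty just before the generations at instant $k-\ell$. If $B_k=\ell\ge1$, the admissions at $k-\ell,\dots,k-1$ outnumber the successes among $\xi_{k-\ell+1},\dots,\xi_k$. Chernoff's bound with $e^s=\sqrt{q/\eta}$ gives

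$$\Pr\{B_k=\ell\}\le e^{-\delta\ell},\qquad\delta=(\sqrt q-\sqrt\eta)^2.$$

Moreover, $\Delta_k\le\ell+U_{k-\ell}$ whenever $\ell\ge B_k$. With $h=\lceil\sqrt N\rceil$, the Cauchy–Schwarz inequality yields

$$E\Delta_k\le h+EU_0+\sum_{\ell>h}\Big(\ell+\sqrt{EU_0^2}\Big)e^{-\delta\ell/2}=EU_0+o(N),$$

uniformly in $k$. Finally, the coefficient of $N$ in (6) tends to $L$ as $\eta\uparrow\min(q,\beta)$. ∎

**Remark.** In the model of [9], the $p_n$ are fixed and source $n$ has its own channel with success probability $q_n$, so that $\sum_n r_n/q_n\le1$. With one buffer per source, selecting source $n$ with probability $\mu_n$ in each slot gives mean age $1/p_n-1+1/(q_n\mu_n)$ [9, Proposition 4].

Step 1 of Theorem 1 uses only the channel of the tagged source, so it applies to this model. With $z=\sqrt2-1$, it gives $(1+\sqrt2)A_n\ge1/r_n+1/p_n$. The choice $\mu_n=r_n/q_n$ then shows that optimal stationary randomized scheduling is within a factor $1+\sqrt2$ of every causal policy. Theorem 2 with $\beta=(1+\sqrt2)q$ shows that this factor is tight.

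### 4.3 Bufferless and Single-Buffer Queueing Systems

The *competitors* of PB and PSBR are all disciplines, and those of NPB and NPSBR are all non-preemptive disciplines. Define

$$\Gamma_i(q,\beta)=\frac{m_i(1-e^{-\beta})}{L},\qquad i=1,2. \tag{7}$$

We can now state the main result.

**Theorem 3.** *Let $\mathsf Q$ be one of the four disciplines. Let $i=1$ for NPB and PB, and $i=2$ for NPSBR and PSBR.*

*(a) Suppose that a competitor achieves finite mean ages $A_1,\dots,A_N$ with a feasible $\boldsymbol p$. Then, with some feasible $\boldsymbol p'$, the discipline $\mathsf Q$ achieves mean age at most $\Gamma_iA_n$ for every $n$ simultaneously.*

*(b) For every $q$ and $\beta$,*

$$\sup_{N,\boldsymbol w}\frac{C_{\rm NPB}}{C^*_{\rm np}}=\sup_{N,\boldsymbol w}\frac{C_{\rm PB}}{C^*}=\Gamma_1,\qquad \sup_{N,\boldsymbol w}\frac{C_{\rm NPSBR}}{C^*_{\rm np}}=\sup_{N,\boldsymbol w}\frac{C_{\rm PSBR}}{C^*}=\Gamma_2.$$

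*(c) We have $\sup_{q,\beta}\Gamma_1=1+\sqrt2$ and $\sup_{q,\beta}\Gamma_2=2$.*

*Proof.* (a) Apply Theorem 1 with $z=z^*$, taking $\sigma=\bar q/q$ in the non-preemptive cases. Choose $\theta_n$ proportional to $1/(A_n-\sigma)$. By (4), $\theta_n\ge L/(A_n-\sigma)$. Realize $\boldsymbol\theta$ with $g=g_\beta$ by Lemma 2. By Lemma 1, the mean age of source $n$ under $\mathsf Q$ is then at most $\Gamma_i(A_n-\sigma)+c$.

It suffices to prove $c\le\Gamma_i\sigma$. Note that $\Gamma_i\ge1$, because $m_i\ge\max(1/q,1/\beta)\ge L$.

- For PB we have $c=0$, and for NPB we have $c\le\bar q/q=\sigma$.
- For PSBR, we use $\bar g/g=1/(e^\beta-1)\le1/\beta$. It gives $q\bar g/d\le\min(1,q\bar g/g)\le z^*$, so $c\le\sigma$.
- For NPSBR with $gm_2\le2$, again $c\le\sigma$.
- For NPSBR with $gm_2>2$, equation (2) gives $g^2\bar q>q(q+g\bar q)\ge q\bar q(q+g)$. Hence $\beta\ge g>1.6\,q$. It follows that $L<0.7/q$ and $\Gamma_2>1.4$. On the other hand,
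$$c\le\sigma\Big(1+\frac{g\cdot q\bar g}{(g+q\bar g)^2}\Big)\le\frac54\,\sigma.$$

(b) Part (a) bounds each ratio by $\Gamma_i$. For the converse, take unit weights and any feasible $\boldsymbol p$. Unequal $p_n$ can reduce the loss from simultaneous arrivals, so we cannot assume symmetry.

Fix $\varepsilon\in(0,1)$, and let $N>\beta/\varepsilon$. The set $F=\{n:p_n\le\varepsilon\}$ has at least $N-\beta/\varepsilon$ elements. Put $\gamma_F=\sum_{n\in F}\gamma_n$. Then $\gamma_F\le g$ and

$$\gamma_F\le1-\prod_{n\in F}\bar p_n\le g':=1-e^{-\beta/(1-\varepsilon)}.$$

The Cauchy–Schwarz inequality and the monotonicity of (1) and (2) give

$$\sum_{n\in F}\frac{m_i(g)}{\theta_n}\ge|F|^2\,\frac{g\,m_i(g)}{\gamma_F}\ge|F|^2m_i(\gamma_F)\ge|F|^2m_i(g').$$

In all four cases $c\ge-2/q$, since $d\ge q$ and $m\ge\max(1/q,1/g)$. Therefore

$$C_{\mathsf Q}\ge(N-\beta/\varepsilon)^2m_i(g')-2N/q.$$

Let $N\to\infty$, apply Theorem 2, and then let $\varepsilon\to0$.

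(c) Put $\rho=\beta/q$. Since $m_1(g_\beta)=1/q+1/(e^\beta-1)<1/q+1/\beta$, we have

$$\Gamma_1<1+\rho\le2\quad(\rho\le1),\qquad\quad\Gamma_1<\frac{2\rho(1+\rho)}{1+\rho^2}\le1+\sqrt2\quad(\rho\ge1).$$

The value $1+\sqrt2$ is approached by taking $\rho=1+\sqrt2$ and $q\to0$.

For $\rho\le1$, we have $\Gamma_2\le\Gamma_1<2$. For $\rho\ge1$ and $g=g_\beta$,

$$m_2=\frac1q+\frac{q\bar g}{gd}\le\frac1q+\frac{q\bar g}{g^2}=\frac1q+\frac q{4\sinh^2(\beta/2)}<\frac1q+\frac q{\beta^2}=2L.$$

As $\beta\to\infty$, we have $m_2\to1/q$ and $L\to1/(2q)$, so $\Gamma_2\to2$. ∎

### 4.4 Non-Preemptive Systems Against Preemptive Competitors

We next allow the competitors of NPB and NPSBR to preempt. The bound $1+\sqrt2$ remains valid. The bound $2$ fails for NPSBR, which is the reason for introducing PSBR.

**Theorem 4.** *(a) For NPB and NPSBR, Theorem 3(a) holds against all disciplines with $1+\sqrt2$ in place of $\Gamma_i$. For NPB, no smaller constant is valid for all parameters.*

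*(b) There are parameters for which $C_{\rm NPSBR}>\frac94C^*$.*

*Proof.* (a) Take $z=\sqrt2-1$, so that $(1-z^2)/2=z$ and $L_z=z(1/q+1/\beta)\ge z\,m_1(g_\beta)$. Choose $\boldsymbol\theta$ and $g=g_\beta$ as before, now with $\sigma=z\bar q/q$. Then

$$\frac{m_1}{\theta_n}+\frac{\bar q}q\le\frac{A_n-\sigma}z+\frac{\bar q}q=(1+\sqrt2)A_n.$$

By Lemma 1, the left side bounds the mean age under NPB. It also bounds the mean age under NPSBR, because $m_1-m_2=\bar q\bar g/d\ge g\bar q\bar g/d^2$. Sharpness for NPB follows from Theorem 3 and $C^*\le C^*_{\rm np}$.

(b) Take a source $0$ of weight $1$ and $N$ light sources of weight $(3/(5N))^2$ each. Let $\beta=N+1$ and $q=3/(4T)$ for a positive integer $T$.

For NPSBR and any $g$, the inequalities $d\ge q$ and $m_2\ge1/q$ give

$$m_2+c-\frac{1+\bar q}q=\frac{\bar g}{d^2}\Big[\frac{qd}g+\bar q\Big(g-\frac2{m_2}\Big)\Big]\ge\frac{\bar q\bar g}{d^2}\Big[\frac{q^2}g+g-2q\Big]\ge0.$$

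Put $s=\sum_n\sqrt{w_n}=8/5$ and $\omega=\sum_nw_n\in[1,s^2]$. By the Cauchy–Schwarz inequality, the cost is at least $m_2s^2+c\,\omega=m_2(s^2-\omega)+(m_2+c)\omega$. Hence

$$q\,C_{\rm NPSBR}\ge s^2+\bar q\,\omega\ge3.56-q.$$

The competitor sets every $p_n=1$ and always serves a newly generated packet, so each reception resets an age to one. It alternates between serving source $0$ until a success and devoting $T$ slots to the light sources. The light sources are served cyclically, with the turn advancing after each success.

The reception gaps of source $0$ are $T+\mathrm{Geom}(q)$. As $q\to0$,

$$qA_0\to\frac{(7/4)^2+1}{2\cdot7/4}=\frac{65}{56}.$$

A reception gap of a light source contains $Y$ light slots, where $Y$ is a sum of $N$ independent $\mathrm{Geom}(q)$ variables. It also contains $Y/T+O(1)$ independent services of source $0$. As $N\to\infty$, the gap divided by $N$ tends to $7/(3q)$ in mean square, uniformly in its starting phase. Thus $A_n/N\to7/(6q)$.

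Letting $N\to\infty$ and then $q\to0$, the competitor's cost multiplied by $q$ tends to

$$\frac{65}{56}+\frac9{25}\cdot\frac76<1.581.$$

Since $\frac94\cdot1.581<3.56$, the claim follows. ∎

### 4.5 Source-Blind Systems with Larger Buffers

Finally, we consider source-blind disciplines that may store any number of packets, including several from the same instant. Such a discipline sees how many packets are generated at each instant. When the $p_n$ differ, this number carries information about the sources, and the proof must account for it.

**Theorem 5.** *Fix $q$ and $\beta$, and let all weights equal one. Then $\liminf_{N\to\infty}C^*_{\rm sb}/N^2\ge1/q$. Consequently, for $\beta\ge q$,*

$$\sup_{N,\boldsymbol w}\frac{C^*_{\rm sb}}{C^*}\ge\sup_{N,\boldsymbol w}\frac{C^*_{\rm sb}}{C^*_{\rm np}}\ge\frac{2\beta^2}{\beta^2+q^2}.$$

*For every $q$, the supremum of $C^*_{\rm sb}/C^*$ over $\beta$, $N$ and $\boldsymbol w$ is exactly $2$.*

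*Proof.* Fix a source-blind discipline, a feasible $\boldsymbol p$ and an instant $k\ge1$. Condition on the numbers of generated packets, on $\xi$, and on the randomization of the discipline. For $1\le j\le k$, let $a_j$ packets be generated at instant $k-j$, and let $D_j$ of them be received by instant $k$. The conditioning determines which positions of each randomly ordered batch are received. The source labels of different batches remain independent.

Let $\pi_n(a)$ be the probability that source $n$ generates a packet, given that $a$ sources do. Then $\sum_n\pi_n(a)=a$. Moreover, $\pi_n(a)-\pi_{n'}(a)$ is a nonnegative multiple of $p_n\bar p_{n'}-p_{n'}\bar p_n=p_n-p_{n'}$.

A source-$n$ packet from batch $j$ has been received with conditional probability $x_{n,j}=D_j\pi_n(a_j)/a_j$, read as zero if $a_j=0$. The nonnegative vectors $(1-x_{n,j})_n$ are similarly ordered for all $j$. Repeated use of Chebyshev's sum inequality gives

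$$\frac1N\sum_n\prod_{j=1}^\ell(1-x_{n,j})\ge P_\ell:=\prod_{j=1}^\ell\Big(1-\frac{D_j}N\Big).$$

The product on the left is the conditional probability that $\Delta_k^{(n)}>\ell$. Thus, with $\Sigma=\sum_{\ell=0}^{k-1}P_\ell$, we have $\sum_nE\Delta^{(n)}_k\ge N\,E\Sigma$.

Fix $\varepsilon>0$, and define

$$Y=\max_{0\le\ell\le k}\big(\xi_{k-\ell+1}+\dots+\xi_k-(q+\varepsilon)\ell\big).$$

By Hoeffding's inequality, $EY\le y_\varepsilon:=\sum_{\ell\ge1}\ell e^{-2\varepsilon^2\ell}<\infty$. Every reception needs a success, so $D_1+\dots+D_\ell\le(q+\varepsilon)\ell+Y$. Since $P_\ell$ is nonincreasing and $P_0=1$, summation by parts gives

$$N(1-P_k)=\sum_{j=1}^kP_{j-1}D_j\le(q+\varepsilon)\Sigma+Y.$$

Also $P_k\le\Sigma/k$, and hence $E\Sigma\ge(N-y_\varepsilon)/(q+\varepsilon+N/k)$. Letting $k\to\infty$ yields

$$\sum_nA_n\ge\frac{N(N-y_\varepsilon)}{q+\varepsilon}.$$

This holds for every source-blind discipline and every feasible $\boldsymbol p$, which proves the first claim. The second follows from Theorem 2, since $1/(qL)=2\beta^2/(\beta^2+q^2)$. For the last claim, let $\beta\to\infty$ and use $C^*_{\rm sb}\le C_{\rm PSBR}\le2C^*$. ∎

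## 5 Numerical Results

We evaluate the formulas at the parameters of the power-constrained example in [1], namely $\beta=0.1$ and $q\in\{0.05,0.1,0.25\}$. The costs in Table 1 are obtained from Lemma 1 for two unit-weight sources with $p_1=p_2=0.05$. The lower bound is (4) with $z=1$. The last two columns give the worst-case factors (7) over all $N$ and all weights.

**Table 1.** Two-source costs and worst-case factors for $\beta=0.1$.

| $q$ | NPB | PB | NPSBR | PSBR | Lower bound | $\Gamma_1$ | $\Gamma_2$ |
|---|---|---|---|---|---|---|---|
| 0.05 | 143.0 | 117.0 | 131.9 | 105.0 | 78.0 | 2.361 | 1.871 |
| 0.10 | 86.4 | 77.0 | 76.0 | 68.4 | 58.0 | 1.951 | 1.512 |
| 0.25 | 54.8 | 53.0 | 49.6 | 48.8 | 46.0 | 1.351 | 1.140 |

We make the following observations.

- The NPB, PB and NPSBR columns agree with the values computed by matrix-analytic methods in [1].
- The better of PB and NPSBR changes with $q$, as observed in [1]. PSBR improves on both, by about 10% in the first two rows.
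- PSBR is at least as good as the other three for every source and every $\boldsymbol p$. To see this, write $A_n=(m+c)+(1/\theta_n-1)m$. Inequality (3) with one source and $z=1$ gives $m+c\ge m_1$, with equality for PSBR. In addition, $m_2\le m_1$.
- The setting $q=0.05$, $\beta=0.1$ is close to the worst case for the bufferless disciplines once the number of sources is large.

## 6 Conclusions

We have determined how far the optimized mean ages of small source-blind queues can be improved by causal disciplines, under Bernoulli generation, a common geometric service time and a total generation budget. With non-preemptive queues compared against non-preemptive competitors, the worst-case factor is $1+\sqrt2$ without a waiting room and $2$ with one. It is also explicit for every service parameter and budget. Larger buffers and simultaneous admissions cannot bring the worst case over all budgets below $2$ unless the server uses source identities. The exact factor of NPSBR against preemptive competitors remains open, as do the corresponding factors for non-geometric service times.
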